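# Lower Bounds for the Symmetric Rank One Method Without Positive Definiteness

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalfan, Byrd, and Schnabel proved that the line search SR1 method converges $(n+1)$-step q-superlinearly if its matrices are eventually positive definite. We determine how far this hypothesis can be removed. We keep their other hypotheses, including bounded matrices and the denominator condition, and require the Hessian at the solution to be safely positive definite. The answer depends on the rule used to modify an indefinite matrix. A continuous rule gives superlinear convergence from every symmetric initial matrix if and only if it satisfies an eigenvector condition. Apart from the safety tolerance, this condition says that the modification has the least possible rank. Eigenvalue modifications satisfy it, and no rule that adds a diagonal matrix does. For every diagonal rule and every $n\ge2$, we construct a smooth strongly convex function on which the method, started from the identity, converges linearly with ratio arbitrarily close to one. For the shift rule described by Khalfan, Byrd, and Schnabel and $n\ge 10$, this happens on an open set of functions and starting points. In these examples the denominator condition holds at every iteration, with a positive constant that depends on the example.

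## 1. Introduction

We study the local convergence of a secant method for the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is smooth. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The symmetric rank one (SR1) update of the Hessian approximation $B_k$ is

$$B_{k+1}=B_k+\frac{w_kw_k^T}{s_k^Tw_k},\qquad w_k=y_k-B_ks_k, \tag{1.2}$$

with $B_{k+1}=B_k$ if $w_k=0$. Its analysis normally uses the denominator condition

$$|s_k^Tw_k|\ge r\|s_k\|\|w_k\|, \tag{1.3}$$

with a fixed $r\in(0,1)$. Even for strongly convex $f$, the matrix $B_k$ can be indefinite. A line search method then computes its direction from a positive definite substitute, while continuing to update $B_k$ itself.

Conn, Gould, and Toint [1991] showed that the SR1 matrices converge to the Hessian at the solution when (1.3) holds and the steps are uniformly linearly independent. Khalfan, Byrd, and Schnabel [1990] dispensed with independence. They proved $(n+1)$-step q-superlinear convergence of a line search method, assuming instead that the $B_k$ are bounded and eventually positive definite. Byrd, Khalfan, and Schnabel [1996] later obtained the same rate without positive definiteness for a trust region method. Other work changes the line search method. Spellucci [2001] and Ye, Lin, Chang, and Zhang [2023] alter the update so that it stays positive definite, and Öztoprak and Birbil [2011] add directions of negative curvature.

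The closest earlier result to ours is Example 4.1 of Khalfan, Byrd, and Schnabel [1990]. There the substitute is $B_k+\mu_kI$, the iterates remain on one eigenvector of $B_0$, and a negative eigenvalue of $B_0$ is never corrected, so convergence is linear. However, that example starts from an indefinite matrix, which their algorithm excludes, and from a point on a particular line. Their experiments, which start from $B_0=I$, show mostly positive definite matrices. One might therefore hope that the hypothesis is unnecessary when $B_0=I$, or at least for generic problems, or that a modified Cholesky factorization would make it so.

We show that all three hopes are false, and we identify the continuous modifications for which the hypothesis is unnecessary. Section 2 states the algorithm and defines a *trap* of a modification rule. Traps arise when the rule adds a matrix of larger rank than necessary. In Section 3 we keep the remaining hypotheses of Khalfan, Byrd, and Schnabel, with a safely positive definite Hessian at the solution. We prove that a continuous rule gives superlinear convergence from all symmetric initial matrices exactly when it has no trap.

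Section 4 contains the lower bounds, which are our main results. Every diagonal rule has a trap that is reached from $B_0=I$ on a smooth strongly convex function. For shifts larger than twice the magnitude of the negative eigenvalue by a suitable margin, linear convergence occurs on an open set of problems. This includes the rule described by Khalfan, Byrd, and Schnabel when $n\ge10$. Section 5 lists what remains open.

## 2. Algorithms and Modification Rules

Norms are Euclidean or spectral, and $\succeq$ is the usual order on symmetric matrices. We fix a tolerance $\delta\in(0,1)$, which defines "safely positive definite."

**Definition 2.1** A *modification rule* assigns to each symmetric matrix $B$ a positive definite matrix $M(B)\succeq B$, with $M(B)=B$ whenever $B\succeq\delta I$.

A rule is *diagonal* if $M(B)-B$ is always diagonal. The factorizations of Gill, Murray, and Wright [1981] and Schnabel and Eskow [1990] add diagonal matrices, as does any *shift rule* $M(B)=B+\mu(B)I$. A rule is *spectral* if $M(B)=\phi(B)$ for a continuous scalar function $\phi>0$, with $\phi(t)\ge t$ everywhere and $\phi(t)=t$ for $t\ge\delta$. Examples are $\max\{t,\delta\}$ and $\max\{|t|,\delta\}$; the use of absolute values goes back to Greenstadt [1967].

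The following is the line search method of Khalfan, Byrd, and Schnabel [1990], with a general rule and in exact arithmetic.

**Algorithm 2.1** SR1 method (Line Search)

**Step 0** Choose $x_0$ and a symmetric $B_0$. Let $\alpha=10^{-4}$ and $k=0$.

**Step 1** Stop if $g_k=0$.

**Step 2** Let $M_k=M(B_k)$ and $p_k=-M_k^{-1}g_k$.

**Step 3** Starting from $\lambda=1$, reduce $\lambda$ until
$$f(x_k+\lambda p_k)\le f(x_k)+\alpha\lambda g_k^Tp_k.$$
The first reduction gives the larger of $0.1$ and the minimizer of the quadratic interpolating $f(x_k)$, $g_k^Tp_k$ and $f(x_k+p_k)$. Each later reduction is by a factor in $[0.1,0.5]$.

**Step 4** Set $x_{k+1}=x_k+\lambda p_k$, compute $B_{k+1}$ from (1.2), increase $k$, and return to Step 1.

Implementations skip the update when (1.3) fails. We consider only runs on which (1.3) always holds for some $r>0$, so a skipping test with that or any smaller $r$ has no effect.

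**Definition 2.2** A symmetric matrix $B$ is a *trap* of the rule $M$ if there are $v\ne0$ and $\theta\neq1$ with

$$Bv=\theta M(B)v,\qquad v^TBv>\delta\|v\|^2. \tag{2.1}$$

Since $M(B)$ is positive definite and $M(B)\succeq B$, any such $\theta$ lies in $(0,1)$. The next lemma relates traps to rank.

**Lemma 2.1** *Let $M$ be positive definite with $M\succeq B$, and let $\nu$ be the number of nonpositive eigenvalues of $B$. Then $M^{-1}B$ has exactly $\operatorname{rank}(M-B)-\nu$ eigenvalues in $(0,1)$.*

**Proof.** The eigenvalues of $M^{-1}B$ are real and at most 1. By the law of inertia, $n-\nu$ of them are positive. Exactly $n-\operatorname{rank}(M-B)$ of them equal 1. □

Thus $\nu$ is the least rank that $M-B$ can have, and a modification of this rank creates no trap. A modification of any larger rank has an eigenvector with $\theta\in(0,1)$ and $v^TBv>0$. It creates a trap unless all such eigenvectors have curvature at most $\delta$.

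## 3. Convergence Rate of the SR1 Without Positive Definiteness

We call an infinite run of Algorithm 2.1 *regular* if it satisfies the following.

**Assumptions**

**3.1** The iterates converge to a point $x_*$ with $\nabla f(x_*)=0$ and $H=\nabla^2f(x_*)\succ\delta I$, and $\nabla^2f$ is Lipschitz continuous near $x_*$.

**3.2** The matrices $B_k$ are bounded, and for some $r\in(0,1)$ condition (1.3) holds for all $k$.

These are the hypotheses of Theorem 3.1 of Khalfan, Byrd, and Schnabel [1990], with positive definiteness of $B_k$ deleted. The requirement $H\succ\delta I$ ensures that the rule would leave the true Hessian alone. We write $e_k=\|x_k-x_*\|$.

We begin by extending their example to an arbitrary trap.

**Example 3.1** Let $B$, $v$, $\theta$ satisfy (2.1), and choose $m$ with $\delta<m<v^TBv/\|v\|^2$. Put

$$a=(B-mI)v,\qquad H=mI+\frac{aa^T}{a^Tv}.$$

Then $H\succ\delta I$ and $Hv=Bv$. Apply the algorithm to $f(x)=\frac12x^THx$ from $x_0=v$ and $B_0=B$. The direction is $p_0=-\theta v$. The unit step changes $f$ by $(1-\theta/2)g_0^Tp_0$ and is accepted, and $w_0=0$. By induction, $B_k=B$ and $x_k=(1-\theta)^kv$. This run is regular and converges linearly.

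To show that there is no other obstruction, we need two lemmas. The first is a quantitative form of the familiar fact that, on a quadratic, an SR1 update lowers the rank of the error. For a symmetric $E$ with singular values $\sigma_1(E)\ge\dots\ge\sigma_n(E)$, define

$$\Phi(E)=\sum_{i=1}^nK^i\sigma_i(E),\qquad K=1+8/r^2.$$

**Lemma 3.1** *Let $E$ be symmetric, $\|s\|=1$, $w=Es\ne0$, and $|s^Tw|\ge r\|w\|$. Then $E_+=E-ww^T/(s^Tw)$ satisfies*
$$\Phi(E_+)\le\Phi(E)-\|E_+-E\|.$$

**Proof.** Write $\omega=\|w\|$, $\sigma_i=\sigma_i(E)$ and $\sigma_{n+1}=0$. Note that $\|E_+-E\|\le\omega/r$. Let $j$ be the largest index with $\sigma_j>r\omega/2$. It exists because $\sigma_1\ge\omega$.

Fix $i\ge j$, and let $Z$ be the span of the $n-i$ eigenvectors belonging to $\sigma_{i+1},\dots,\sigma_n$. For $z\in Z$,
$$|w^Tz|=|s^TEz|\le\sigma_{i+1}\|z\|\le \tfrac12 r\omega\|z\|.$$
Hence $s\notin Z$. For $x=z+ts$ we have both $\|x\|\ge|w^Tx|/\omega\ge r|t|-\frac r2\|z\|$ and $\|x\|\ge\|z\|-|t|$. Together these give $\|z\|\le(4/r)\|x\|$. Since $E_+s=0$,
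$$\|E_+x\|=\|E_+z\|\le(1+1/r)\sigma_{i+1}\|z\|\le K\sigma_{i+1}\|x\|.$$
These vectors $x$ fill a subspace of dimension $n-i+1$, so $\sigma_i(E_+)\le K\sigma_{i+1}$.

For $i<j$ we use $\sigma_i(E_+)\le\sigma_i+\omega/r$. Summing over $i$,
$$\Phi(E_+)\le\Phi(E)-K^j\sigma_j+\frac{K^j}{K-1}\,\frac\omega r\le\Phi(E)-\frac38r\omega K^j\le\Phi(E)-\frac\omega r.\qquad\square$$

**Lemma 3.2** *Consider a regular run in which Step 2 uses any matrices with $M_k\succeq B_k$ and $c_0I\preceq M_k\preceq c_1I$ for large $k$, where $c_0>0$. Then $B_k$ converges to a matrix $B$,*
$$\|(B-H)s_k\|=o(\|s_k\|), \tag{3.1}$$
*and the unit step is accepted for all large $k$.*

**Proof.** We consider only large $k$. Since $p_k\to0$, all trial points are near $x_*$. If $L$ is a Lipschitz constant for $\nabla f$ there, the test in Step 3 holds for $\lambda\le2(1-\alpha)c_0/L$. So the steplengths are bounded away from zero, and
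$$f(x_k)-f(x_{k+1})\ge c\|g_k\|^2\ge c'\,(f(x_k)-f(x_*))$$
for some $c,c'>0$. It follows that $\sum e_k<\infty$.

Consequently $y_k=(H+N_k)s_k$ for symmetric matrices $N_k$ with $\sum\|N_k\|<\infty$; take $H+N_k$ to be the average Hessian along $s_k$. With $E=B_k-H-N_k$ we have $w_k=-Es_k$, and the matrix $E_+$ of Lemma 3.1 is $B_{k+1}-H-N_k$. The function $\Phi$ is Lipschitz continuous, so
$$\Phi(B_{k+1}-H)\le\Phi(B_k-H)-\|B_{k+1}-B_k\|+O(\|N_k\|).$$
This also holds if $w_k=0$. Therefore $\sum\|B_{k+1}-B_k\|<\infty$, and $B_k$ has a limit $B$. The secant equation $B_{k+1}s_k=(H+N_k)s_k$ now gives (3.1).

Finally, (3.1) and $M_k\succeq B_k$ give $p_k^THp_k\le p_k^TM_kp_k+o(\|p_k\|^2)$. Hence
$$f(x_k+p_k)-f(x_k)\le\tfrac12g_k^Tp_k+o(\|p_k\|^2).$$
As $g_k^Tp_k\le-c_0\|p_k\|^2$, the unit step is accepted. □

**Theorem 3.1** *For a continuous modification rule, the following are equivalent.*

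*(a) Every regular run, for any $f$, $x_0$ and symmetric $B_0$, converges q-superlinearly.*

*(b) Every regular run converges $(n+1)$-step q-superlinearly.*

*(c) The rule has no trap.*

**Proof.** Clearly (a) implies (b), and Example 3.1 shows that (b) implies (c).

Now suppose that some regular run is not q-superlinear, and take $x_*=0$. The $B_k$ are bounded and the rule is continuous, so Lemma 3.2 applies, and $M_k\to M=M(B)$. Thus
$$x_{k+1}=Tx_k+o(e_k),\qquad T=I-M^{-1}H.$$
Along some subsequence, $x_k/e_k\to x$ with $Tx\ne0$. For each fixed $j\ge0$ we then have $x_{k+j}/e_k\to T^jx$ and $s_{k+j}/e_k\to T^js$, where $s=(T-I)x$. By (3.1), the space
$$V=\operatorname{span}\{T^js:j\ge0\}$$
lies in the null space of $B-H$.

The matrix $T$ is diagonalizable over the reals and leaves $V$ invariant. Also $Ts=(T-I)Tx\ne0$, because $T-I$ is nonsingular. So $V$ contains an eigenvector $v$ of $T$ with a nonzero eigenvalue $1-\theta$. Then $Bv=Hv=\theta Mv$ and $v^TBv=v^THv>\delta\|v\|^2$. Hence $B$ is a trap, and (c) implies (a). □

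**Corollary 3.1** *With a spectral rule, every regular run converges q-superlinearly.*

**Proof.** An eigenvector $v$ of $\phi(B)^{-1}B$ with eigenvalue $\theta\ne1$ is a combination of eigenvectors of $B$ whose eigenvalues $t$ satisfy $t/\phi(t)=\theta$. All these have $t<\delta$, so (2.1) fails. □

An eigendecomposition can be avoided. Moré and Sorensen [1979] and Cheng and Higham [1998] factor $B=LDL^T$, with $D$ block diagonal and $L$ a permuted unit triangular matrix, and use $M=L\phi(D)L^T$. Pivoting makes these rules discontinuous. The next result does not need continuity.

**Theorem 3.2** *Suppose that on a regular run $M_k$ and $M_k^{-1}$ are bounded, and that for large $k$ the eigenvalues of $M_k^{-1}B_k$ lie in $\{1\}\cup(-\infty,-1]$. Then the run converges q-superlinearly.*

**Proof.** Lemma 3.2 applies, and the limit $B$ is nonsingular. If the conclusion fails, then along a subsequence
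$$M_k\to M,\quad M_{k+1}\to M',\quad s_k/e_k\to s,\quad g_{k+1}/e_k\to g\ne0.$$
Since $g_{k+1}=(B_{k+1}-M_k)s_k$, we have $g=(B-M)s$. In a basis where $M=I$ and $B$ is diagonal, $g$ has components only where $B$ is negative. So $g^TB^{-1}g<0$.

Let $s'=-(M')^{-1}g=\lim s_{k+1}/e_k$. Each eigenvalue $\theta$ of $(M')^{-1}B$ satisfies $\theta\le1/\theta$. Diagonalizing this pair gives $s'^TBs'\le g^TB^{-1}g<0$. But (3.1) gives $s'^TBs'=s'^THs'>0$, a contradiction. □

Theorem 3.2 covers $M_k=L_k\phi(D_k)L_k^T$ for both choices of $\phi$ in Section 2, provided that $L_k$ is bounded and the eigenvalues of $D_k$ eventually stay outside $(-\delta,\delta)$.

## 4. Persistent Indefiniteness of the SR1 Update

Example 3.1 starts in a trap. We now show that the algorithm can enter one on its own. Let $\mathcal F$ be the class of $C^\infty$ functions on $R^n$ that have bounded second and third derivatives and satisfy $\nabla^2f\succeq\delta'I$ everywhere, for some $\delta'>\delta$.

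### 4.1. Reaching a Trap from the Identity

We prescribe a run and then fit a function to it, as in the BFGS examples of Dai [2013] and Liu, Li, and Wen [2026]. Interpolation by a maximum of paraboloids is standard (see Taylor, Hendrickx, and Glineur [2017]), and the smoothing device is that of Ghomi [2002]. Many small updates first carry $I$ to a suitable positive definite matrix. One backtracking step then removes a rank one term.

**Lemma 4.1** *Let $n\ge2$, and let $B$ be a nonsingular symmetric matrix with at least $n-1$ eigenvalues greater than $\delta$. Let $H\succ\delta I$ and $v\ne0$ satisfy $Hv=Bv$. Then there are $f\in\mathcal F$, $x_0$ and $N$ such that, for every rule, the run from $x_0$ and $B_0=I$ has these properties.*

*(i) $x_N=v$, $B_N=B$, and $f(x)=\frac12x^THx$ near the segment $[0,v]$.*

*(ii) For $k<N$ we have $B_k\succ\delta I$, $s_k^Tw_k\ne0$, and $x_k\notin[0,v]$.*

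*(iii) Under small perturbations of $x_0$, and of $f$ in the $C^1$ norm, the first $N$ steplengths do not change, and $x_k$ and $B_k$ vary continuously for $k\le N$.*

**Proof.** Choose $m\in(\delta,1)$ such that $H\succ mI$ and $B$ has at least $n-1$ eigenvalues greater than $m$. Let $q(x)=\frac12x^THx$. By the *paraboloid with data* $(z,\varphi,g)$ we mean
$$x\mapsto\varphi+g^T(x-z)+\tfrac m2\|x-z\|^2.$$

*The last step.* The quadratic form of $B-mI$ is positive at $v$ and has at least $n-1$ positive eigenvalues. It is therefore positive definite on some hyperplane containing $v$. Let $u_0$ be a unit normal to this hyperplane, and choose $\gamma>0$ with $B+\gamma u_0u_0^T\succ mI$. With $\lambda=0.1$ and a small $\epsilon>0$, define
$$u=u_0+\epsilon v,\qquad C=B+\gamma uu^T,\qquad A=C-\lambda B=(1-\lambda)C+\lambda\gamma uu^T.$$
Then $C\succ mI$ and $A\succ0$. Put
$$p=-A^{-1}Bv,\qquad \hat x=v-\lambda p,\qquad \hat g=B\hat x,\qquad z=\hat x+p.$$
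These satisfy $Cp=-\hat g$. So $p$ is the search direction at a point $\hat x$ with gradient $\hat g$ and matrix $C$, and $z$ is the first trial point.

We have $u^Tp\neq0$. Otherwise $(1-\lambda)Bp=Ap=-Bv$, so $p$ would be a nonzero multiple of $v$, whereas $u^Tv\ne0$. For the step $s=\lambda p$ from $\hat x$ to $v$, with gradient $Bv$ at $v$, we have $y=Bs$ and $w=-\gamma(u^Ts)u$. The denominator is nonzero, and the update takes $C$ exactly to $B$.

From $Av=(1-\lambda)Bv+\gamma(u^Tv)u$ we obtain
$$z=v+(1-\lambda)p=\gamma\epsilon\|v\|^2A^{-1}u.$$
Hence, for small $\epsilon$,
$$u_0^Tz>0,\qquad u_0^T\hat x=-\frac{\lambda}{1-\lambda}u_0^Tz<0. \tag{4.1}$$

Let $\hat Q$ be the paraboloid with data $(\hat x,\hat\varphi,\hat g)$, where $\hat\varphi=q(\hat x)+\eta$. At $\epsilon=0$ we have $\hat x=\frac{10}9v$, $p=-\hat x$, $\hat g=H\hat x$, and
$$\hat Q(x)-q(x)=\eta-\tfrac12(x-\hat x)^T(H-mI)(x-\hat x).$$
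We may therefore fix a small $\eta>0$, and then a small $\epsilon>0$, so that
$$\hat Q<q\ \text{ on }[0,v],\qquad q(v)<\hat\varphi+\alpha\lambda\hat g^Tp. \tag{4.2}$$

To force backtracking, let $W(x)=\frac m2\|x\|^2+\Lambda u_0^T(x-z/2)$. By (4.1), for large $\Lambda$,
$$W<0\ \text{ on }[0,v]\cup\{\hat x\},\qquad W(z)>\hat\varphi+5|\hat g^Tp|. \tag{4.3}$$
If $f(z)$ satisfies the last inequality, the unit step is rejected and the interpolated steplength is below $1/12$. The next trial is then $\lambda=0.1$, which is accepted by (4.2).

Let $\tilde q$ be the maximum of the paraboloids with data $(a,q(a),Ha)$ over $\|a\|\le2\|v\|$. Then $\tilde q\le q$, with equality on that ball. Set $F_0=\max\{\tilde q,\hat Q,W\}$. This function equals $q$ near $[0,v]$ and $\hat Q$ near $\hat x$. Moreover, $F_0-\frac m2\|x\|^2$ is convex and globally Lipschitz continuous.

*The earlier steps.* Fix $m'>m$ and $L$ such that $m'I\prec X\prec LI$ for all $X$ on the segment $[I,C]$. Choose a neighborhood of $\hat g/\|\hat g\|$ in the unit sphere so small that $a^TX^{-1}b>0$ whenever $a$ and $b$ lie in it and $m'I\preceq X\preceq LI$. The matrices $aa^T$ with $a$ in this neighborhood span the symmetric matrices. We can thus write $C-I$ as a finite combination of them, with nonzero coefficients and with last term $\hat g\hat g^T/\|\hat g\|^2$.

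Divide each coefficient by a large integer $\ell$, and repeat the list $\ell$ times. This gives
$$B_0=I,\qquad B_{k+1}=B_k+\tau_ka_ka_k^T\quad(0\le k<J),\qquad B_J=C,$$
with $0\ne\tau_k=O(1/\ell)$. Here and below the constants are independent of $\ell$ and $k$. The $B_k$ are within $O(1/\ell)$ of $[I,C]$, so $m'I\preceq B_k\preceq LI$.

Put $a_{-1}=a_0$, $x_J=\hat x$ and $g_J=\hat g$, and work backward. Given $g_{k+1}$, a nonzero multiple of $a_k$, let $s_k$ be the multiple of $B_k^{-1}a_{k-1}$ for which $g_{k+1}^Ts_k=\|g_{k+1}\|^2/\tau_k$. Set $g_k=-B_ks_k$ and $x_k=x_{k+1}-s_k$. Then $s_k$ is the unit step, $w_k=g_{k+1}$, and (1.2) produces $B_{k+1}$.

The definition of $s_k$ gives $\|g_{k+1}\|\le|\tau_k|\|s_k\|$. So the steps shrink by a factor $O(1/\ell)$ at each iteration, and $1=O(\|s_{J-1}\|/\ell)$. It follows that $x_j$ and $g_j$ for $k<j\le J$, and all points of $[0,v]$, have norm $O(\|s_k\|/\ell)$. In particular $x_k=-s_k+O(\|s_k\|/\ell)$.

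Let $Q_k$ be the paraboloid with data $(x_k,\varphi_k,g_k)$, where $\varphi_k=\frac12s_k^TB_ks_k$. On $[0,v]$ and at the points $x_j$ with $j>k$,
$$Q_k=-\tfrac12s_k^T(B_k-mI)s_k+O(\|s_k\|^2/\ell)<0$$
for large $\ell$. At $x_k$, the function $F_0$ and each $Q_j$ with $j>k$ have value
$$\tfrac m2\|s_k\|^2+O(\|s_k\|^2/\ell)<\varphi_k.$$
Hence $F=\max\{F_0,Q_0,\dots,Q_{J-1}\}$ equals $Q_k$ near $x_k$, $\hat Q$ near $\hat x$, and $q$ near $[0,v]$. The unit steps pass the line search test strictly, because
$$F(x_{k+1})=O(\|s_k\|^2/\ell^2)<(\tfrac12-\alpha)s_k^TB_ks_k=\varphi_k+\alpha g_k^Ts_k.$$

*Smoothing.* Let $0\le\chi\le1$ be a smooth function that equals 1 near $[0,v]\cup\{x_0,\dots,x_J\}$ and has compact support in the open set where $F$ is smooth. Let $F_t$ be the convolution of $F$ with a mollifier of width $t$, and set
$$f=F_t+\chi\,(F-F_t).$$
Since $F-\frac m2\|x\|^2$ is convex and Lipschitz continuous, $\nabla^2F_t\succeq mI$ and $F_t$ has bounded second and third derivatives. As $t\to0$, the term $\chi(F-F_t)$ tends to zero in $C^2$, and $f(z)\to F(z)\ge W(z)$. For small $t$, therefore, $f\in\mathcal F$, and $f(z)$ satisfies the inequality in (4.3).

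With $N=J+1$, this proves (i) and (ii). All the inequalities that determine the steplengths are strict, the denominators are nonzero, and $M_k=B_k$ for all nearby matrices. This gives (iii). □

Example 3.1 and Lemma 4.1 show that any nonsingular trap with $n-1$ eigenvalues above $\delta$ is reached from $B_0=I$. It turns out that all diagonal rules share such a trap.

**Theorem 4.1** *Let $n\ge2$ and $\rho<1$. For every diagonal rule, continuous or not, there are $f\in\mathcal F$ and $x_0$ such that the run from $B_0=I$ is regular and*
$$e_{k+1}=\rho'e_k$$
*for all large $k$, with a constant $\rho'\in[\rho,1)$.*

**Proof.** Let $\mathbf 1$ be the vector of ones, and take $t\ge4$ with $1-2/t\ge\rho$. The matrix
$$B=2I-t\mathbf 1\mathbf 1^T$$
has the eigenvalue 2 with multiplicity $n-1$, and one negative eigenvalue. Since $M(B)$ is positive definite, every diagonal entry of $D=M(B)-B$ exceeds $t-2$. Thus $D$ has rank $n$, and by Lemma 2.1 there are $v\ne0$ and $\theta\in(0,1)$ with $Bv=\theta M(B)v$.

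This equation reads $(1-\theta)Bv=\theta Dv$, so $v_i(Bv)_i\ge0$ for each $i$. We may assume that $\sigma=\mathbf 1^Tv\ge0$. If $\sigma>0$, then some $v_i$ is positive, and so $2v_i\ge t\sigma$. In either case $t\sigma^2\le4\|v\|^2/t\le\|v\|^2$. Therefore
$$\|v\|^2\le v^TBv\le2\|v\|^2,\qquad \theta=\frac{v^TBv}{v^TBv+v^TDv}\le\frac2t.$$
So $B$ is a trap. Apply Lemma 4.1 with the matrix $H$ of Example 3.1. From iteration $N$ on, the run is that of the example, with ratio $\rho'=1-\theta$. The first $N$ denominators are nonzero and all later $w_k$ vanish, so (1.3) holds for some $r>0$. □

For shifts, a single function defeats even adaptive choices of $\mu_k$. Apply Lemma 4.1 with $H=I$, $B=\operatorname{diag}(1,-S,1,\dots,1)$ for $S>0$, and $v$ the first coordinate vector. For $k\ge N$, any shift $\mu_k>S$ gives $e_{k+1}/e_k=\mu_k/(1+\mu_k)>S/(1+S)$. Thus the example of Khalfan, Byrd, and Schnabel can be reached from the identity.

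### 4.2. Linear Convergence on an Open Set of Problems

The runs above end exactly on a line, with no further change in $B_k$. After a perturbation, the update receives information about other directions and might correct the negative eigenvalue. We show that it need not. A small cubic term keeps the residuals $w_k$ nearly parallel to the steps. The transverse errors then obey a linear recurrence to first order, and they decay fast enough if the shift is large.

**Theorem 4.2** *Let $n\ge2$ and $M(B)=B+\mu(B)I$. Suppose that for some $S>0$ and some orthogonal $U$, the function $\mu$ is continuous at*
$$\bar B=U\operatorname{diag}(1,-S,3,\dots,3)U^T,\qquad\text{and}\qquad \bar\mu=\mu(\bar B)\ge2S+6.$$
*Put $\rho=\bar\mu/(1+\bar\mu)$, and let $\epsilon_0>0$. Then there are $\bar f\in\mathcal F$, $\bar x_0$, $N$ and $r>0$ with the following property. If $x_0-\bar x_0$ and the $C^3$ norm of $f-\bar f$ are sufficiently small, the run from $x_0$ and $B_0=I$ is regular with this $r$, the condition number of $\nabla^2f(x_*)$ is less than 4, and for every $k\ge N$*
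$$B_k\text{ is indefinite},\qquad |e_{k+1}/e_k-\rho|\le\epsilon_0.$$

**Proof.** By an orthogonal change of variables we may take $U=I$. Write $x=(\xi,x')$ with $\xi\in R$, let $v=(1,0)$, and write $\bar B=\operatorname{diag}(1,\bar B')$.

*The reference problem.* Apply Lemma 4.1 to $\bar B$, $v$ and $H=\operatorname{diag}(1,3,\dots,3)$, obtaining $f_0$, $\bar x_0$ and $N$. Let $\chi$ be a smooth cutoff function that equals 1 near $[0,v]$ and vanishes near the first $N$ iterates. Set
$$\bar f=f_0+\kappa\chi(x)\,(\xi^3/3-\xi^2/2).$$
The added term has zero gradient at $0$ and at $v$. For small $\kappa>0$, therefore, $\bar f\in\mathcal F$ and its run still has $x_N=v$ and $B_N=\bar B$.

For $f$ near $\bar f$, move the origin to the minimizer, and rotate the axes slightly so that the Hessian there is $\operatorname{diag}(h,H')$. Given $\eta>0$, we can take $(f,x_0)$ so close to $(\bar f,\bar x_0)$ that, on a fixed convex neighborhood of $[0,v]$,
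$$\nabla f(x)=(h\xi+\kappa\xi^2,\ H'x')+R(x), \tag{4.4}$$
where $R$ and its derivative vanish at 0 and the second derivative of $R$ has norm at most $\eta$. We can also require that $|h-1+\kappa|$, $\|H'-3I\|$, $\|x_N-v\|$ and $\|B_N-\bar B\|$ are at most $\eta$. By continuity, (1.3) holds for $k<N$ with a uniform $r>0$.

*The linear recurrence.* Define a linear map $(X,b)\mapsto(X_+,b_+)$ on $R^{n-1}\times R^{n-1}$ by
$$(\bar B'+\bar\mu I)u=3X-b,\qquad \rho X_+=X-u,\qquad b_+=(3I-\bar B')u. \tag{4.5}$$
We claim that its spectral radius is less than $\rho$. The map splits into $2\times2$ blocks, one for each diagonal entry $\beta\in\{-S,3\}$ of $\bar B'$. With $m=\beta+\bar\mu$ and $l=3-\beta$, the eigenvalues of a block are the roots of
$$P(z)=\rho mz^2+(3-m+\rho l)z-l. \tag{4.6}$$
We have $P(0)\le0$. Since $1-\rho^2<2/(1+\bar\mu)$ and $m+l=\bar\mu+3$,
$$P(\rho)=3\rho-(1-\rho^2)(\rho m+l)>\frac{\bar\mu-6}{1+\bar\mu}>0.$$
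For $\beta=-S$ we have $\rho m-l>m-1-l=\bar\mu-2S-4\ge2$. For $\beta=3$ we have $\rho m-l>\bar\mu>2$. Hence
$$P(-\rho)=(1+\rho^2)(\rho m-l)-3\rho>0.$$
Both roots therefore lie in $(-\rho,\rho)$, which proves the claim. Fix a norm $\|\cdot\|_*$ in which the map has norm $\rho_1<\rho$.

*The induction.* For $k\ge N$ write $\mu_k=\mu(B_k)$ and
$$B_k=\begin{bmatrix}a_k&b_k^T\\ b_k&B_k'\end{bmatrix},\qquad X_k=\frac{x_k'}{(1-\rho)\xi_k},\qquad \zeta_k=\|(X_k,b_k)\|_*,$$
$$\omega_k=a_k-h-\kappa(\xi_{k-1}+\xi_k),$$
where $\xi_{N-1}$ is to be read as 0. Constants in $O(\cdot)$ will depend only on $n$, $S$ and $\bar\mu$. We choose, in this order, $\epsilon$ small, $L$ large, $\kappa$ small, and $\eta$ small compared with $\kappa/L^2$. We prove that
$$0<\xi_k\le(1+\eta)\Big(\frac{1+\rho}2\Big)^{k-N},\qquad \|B_k-\bar B\|+|\mu_k-\bar\mu|\le\epsilon,\qquad \max\{\zeta_k,|\omega_k|\}\le L\eta\xi_k. \tag{4.7}$$
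This holds at $k=N$. Suppose that it holds up to $k$.

Solving $(B_k+\mu_kI)p_k=-g_k$ with (4.4) gives $p_k=-t_k(1,u_k)$, where $t_k=(1-\rho+O(\epsilon))\xi_k$. The last $n-1$ equations give
$$(\bar B'+\bar\mu I)u_k=3X_k-b_k+O(\epsilon\zeta_k+\eta\xi_k). \tag{4.8}$$
In particular $u_k=O(L\eta\xi_k)$, and the step stays in the region where (4.4) holds. There $\nabla^2f\preceq4I$, while $p_k^TM_kp_k\ge6\|p_k\|^2$. So the unit step is accepted, and
$$\xi_{k+1}=(\rho+O(\epsilon))\xi_k,\qquad \rho X_{k+1}=X_k-u_k+O(\epsilon\zeta_k+\eta\xi_k). \tag{4.9}$$

Next, (4.4) gives
$$y_k=-t_k\big[(h+\kappa(\xi_k+\xi_{k+1}),\ H'u_k)+O(\eta\xi_k)\big], \tag{4.10}$$
and hence
$$w_k=-t_k\big[\kappa(\xi_{k+1}-\xi_{k-1})v+O(L\eta\xi_k)\big].$$
By (4.9), $|\xi_{k+1}-\xi_{k-1}|$ lies between two positive constant multiples of $\xi_k$. This includes the case $k=N$. Since $L\eta$ is small compared with $\kappa$, both $w_k$ and $s_k$ are nearly parallel to $v$. Thus (1.3) holds with $r=1/2$, and $\|B_{k+1}-B_k\|=O(\kappa\xi_k)$. Summing these bounds gives $\|B_{k+1}-\bar B\|=O(\kappa)$. With the continuity of $\mu$ and (4.9), this proves the first two parts of (4.7) at $k+1$.

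Finally, insert (4.10) into $B_{k+1}s_k=y_k$. The last $n-1$ rows give
$$b_{k+1}=(3I-\bar B')u_k+O(\epsilon\zeta_k+\eta\xi_k). \tag{4.11}$$
The first row gives $\omega_{k+1}=-b_{k+1}^Tu_k+O(\eta\xi_k)=O(\eta\xi_k)$. Comparing (4.8), (4.9) and (4.11) with (4.5), we find
$$\zeta_{k+1}\le(\rho_1+O(\epsilon))\zeta_k+O(\eta\xi_k).$$
Because $\rho_1<\rho$ and $\xi_{k+1}=(\rho+O(\epsilon))\xi_k$, our choices of $\epsilon$ and $L$ yield the last part of (4.7) at $k+1$.

The conclusions now follow from (4.4), (4.7) and (4.9). □

Theorem 4.2 applies, with $S$ large, to $\mu(B)=c\max\{0,\delta-\lambda_{\min}(B)\}$ for every $c>2$ and $n\ge2$. It also applies to the rule that Khalfan, Byrd, and Schnabel [1990] describe in their Section 2, which we now recall.

First a diagonal correction $D$ is computed by the factorization of Gill, Murray, and Wright [1981]. Put
$$\beta^2=\max\Big\{\max_i|B_{ii}|,\ \max_{i\ne j}|B_{ij}|/\sqrt{n^2-1},\ \epsilon_M\Big\},$$
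where $\epsilon_M>0$ is a small constant. Each elimination stage selects a diagonal entry $c$ of largest magnitude in the remaining matrix. It uses the pivot $d=\max\{|c|,\vartheta^2/\beta^2,\delta\}$, where $\vartheta$ is the largest off-diagonal magnitude in that column. The corresponding entry of $D$ is $d-c$.

The shift is zero if $D=0$. Otherwise it is the smaller of $\max_iD_{ii}$ and the Gerschgorin bound
$$G(B)=\delta+\max_i\Big(\sum_{j\ne i}|B_{ij}|-B_{ii}\Big).$$
The safety margin in this bound is not specified in their paper; we have taken it to be $\delta$.

**Corollary 4.1** *For this rule and $n\ge10$, the conclusions of Theorem 4.2 hold with $\rho$ arbitrarily close to 1.*

**Proof.** Let $a$ have first entry 4, nine entries equal to 1, and all other entries zero, so that $\|a\|=5$. Take $a/5$ as the second column of $U$. As $S\to\infty$, we have $(25/S)\bar B\to-aa^T$. We compute with this limit, measuring all quantities in units of $S/25$, so that the tolerances tend to zero.

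The Gerschgorin bound is $16+9\cdot4=52$, and $\beta^2=16$. The first pivot is 16. It leaves a $9\times9$ block with all entries $-2$, and zeros elsewhere. The next four pivots are $2,4,8,16$, and each doubles the remaining entries. At the sixth stage $c=-32$ and $d=32^2/16=64$, so $D$ has an entry equal to 96.

These pivots are nonzero. Hence the first six stages give nearly the same values for all nearby matrices, however ties are broken. For large $S$ it follows that $\mu=G$ in a neighborhood of $\bar B$. So $\mu$ is continuous there, and $\bar\mu/S\to52/25>2$. □

## 5. Conclusions and Future Research

Positive definiteness cannot be deleted from the convergence theorem of Khalfan, Byrd, and Schnabel, even for smooth strongly convex functions and $B_0=I$. No other diagonal rule repairs this. For their rule and $n\ge10$, restricting to generic problems does not repair it either. The hypothesis can be deleted for continuous rules without traps. Modified factorizations are usually compared by the norm of the correction, the conditioning of the result, and the cost (see Fang and O'Leary [2008]). For the asymptotic rate of the SR1 method, the rank of the correction matters as well.

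Our examples are worst-case constructions. We have not estimated their constant $r$, so we do not claim that they pass a prescribed skipping test such as $r=10^{-8}$. The functions may also be badly conditioned away from the solution.

Two questions remain. The first concerns the factor 2 in Theorem 4.2. For $\beta=-S$, the product of the roots of (4.6) has magnitude $(S+3)/(\rho(\bar\mu-S))$, which exceeds 1 when $\bar\mu\le2S$. The recurrence (4.5) is then unstable. This agrees with the experience of Khalfan, Byrd, and Schnabel, who report that their shifts were close to the magnitude of the negative eigenvalue. We have not proved that such small shifts give superlinear convergence for generic problems. The second question is whether traps with several negative eigenvalues can always be reached from $B_0=I$.
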